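\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\rE}{{\mathbb E}}
\newcommand{\rR}{{\mathbb R}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\reg}{{\mathrm{REG}}}
\newcommand{\tr}{{\mathrm{tr}}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Calibrated Feel-Good Thompson Sampling for\\ Contextual Reinforcement Learning without Bellman Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feel-Good Thompson Sampling has $\sqrt T$ regret in linearly embeddable contextual MDPs with adversarial contexts, provided that the optimal value function is realizable and the transitions are deterministic. Extensions to stochastic transitions typically assume Bellman completeness, or rerun each policy many times from the same initial distribution.
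In this paper we determine what is possible with realizability alone.
If the embedding of the value functions can change freely with the context, then every algorithm has linear regret for exponentially many episodes, even with two actions and i.i.d.\ contexts.
If the embedding is unknown but shared by all contexts, which is the usual on-policy Bellman rank condition, then the regret can be made $\tilde O(Hd^{3/2}\sqrt{T\ln N})$ against an adaptive adversary, for horizon $H$, rank $d$ and $N$ value functions.
The algorithm replaces the squared temporal difference error by the square of a calibrated forecast of it. The forecasts need not have low rank, but we show that they satisfy a decoupling inequality as if they did.
The same inequality gives $\sqrt T$ regret without completeness in zero-sum Markov games against arbitrary opponents, and in average reward MDPs from a single trajectory.
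\end{abstract}

\section{Introduction}

We study contextual reinforcement learning in the form used by Zhang \cite{zhang}. A player and an adversary interact through an unknown MDP with horizon $H$. In episode $t=1,\ldots,T$:
\begin{itemize}
\item The adversary, who has seen all earlier episodes, selects a context (initial state) $x_t^1$;
\item At each step $h=1,\ldots,H$, the player selects an action $a_t^h$ at the state $x_t^h$;
\item The MDP returns a random reward $r_t^h\in[0,1]$ and a random next state $x_t^{h+1}$.
\end{itemize}
Each state determines its step $h$. Let $Q$ and $V$ be the optimal action value and state value functions, which we assume take values in $[0,1]$. The regret is
\[
\rE\sum_{t=1}^T\reg_t,\qquad \reg_t=V(x_t^1)-\sum_{h=1}^H r_t^h .
\]

The player is given a class $\cF$ of $N$ functions $f(x,a)\in[0,1]$. We write $f(x)=\max_a f(x,a)$, with $f(x^{H+1})=0$, and we write $\pi_f$ for the greedy policy of $f$. The Bellman residual is
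\[
\cE(f,x^h,a^h)=f(x^h,a^h)-\rE\big[r^h+f(x^{h+1})\mid x^h,a^h\big].
\]
The class is {\em realizable} if $Q\in\cF$. It is {\em Bellman complete} if it also contains the Bellman backup of each of its members. Completeness is a much stronger requirement, and enlarging the class can destroy it.

Zhang calls the MDP {\em linearly embeddable} if, for all $f\in\cF$,
\begin{equation}
\cE(f,x^h,a^h)=w^h(f,x^1)^\top\phi^h(x^h,a^h),\qquad \phi^h\in\rR^K, \label{eq:embed}
\end{equation}
where the state $x^h$ records its context $x^1$. For deterministic transitions, he proved that Feel-Good Thompson Sampling has regret $O(H\sqrt{KT\ln N})$. His algorithm needs only realizability, and it uses neither $w^h$ nor $\phi^h$. Stochastic transitions were left for future work.

We answer this question. The answer depends on whether $w^h$ varies with the context.
\begin{itemize}
\item Under \eqref{eq:embed}, no polynomial regret bound is possible. The regret can be linear for $2^{\Omega(n)}$ episodes when $K$, $\ln N$ and $\sqrt H$ are all $O(n)$ (Theorem~\ref{thm:lower}).
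\item If $w^h$ does not depend on $x^1$, then a modified Feel-Good Thompson Sampling has regret $\tilde O(HK^{3/2}\sqrt{T\ln N})$ (Theorem~\ref{thm:main}). It does not know $w^h$, $\phi^h$ or $K$. The bound holds for every realizable class of low on-policy Bellman rank.
\end{itemize}
The second statement is our main result. It shows that low Bellman rank can be exploited at the rate $\sqrt T$ without completeness, even when no experiment can be repeated. For this reason the method also applies when the states are driven by an opponent, or when there are no resets.

Throughout, $T\ge3$ and $\ell=\ln(2N)$. We assume $\ell\le T$, since our upper bounds are trivial otherwise. The symbols $\lesssim$ and $\tilde O$ hide a universal constant times a universal power of $\ln T$, and nothing else.

\section{Related Work}

With stochastic transitions, the squared temporal difference error is biased by the variance of the next value. This is the double sampling problem \cite{antos}, and there are two standard ways around it.

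The first subtracts the variance by an auxiliary regression, which requires completeness. It leads to $\tilde O(H\sqrt{dT\ln N})$ regret by optimism \cite{golf}, and to similar bounds by posterior sampling \cite{dann,gec}. Agarwal and Zhang \cite{az} used it to extend Feel-Good Thompson Sampling to stochastic transitions with context dependent embeddings. Versions of completeness are also assumed in the model-free results for Markov games with an uncontrolled opponent \cite{jly,huang}, and for average reward MDPs \cite{loop}.

The second runs one policy many times, and averages the errors before squaring them. It requires only realizability, and it underlies the theory of Bellman rank \cite{olive} and bilinear classes \cite{bilinear}. Dong et al.\ \cite{ave} obtained $\sqrt T$ regret in this way for finitely many actions. For on-policy bilinear classes, Foster et al.\ \cite{odec} obtained $T^{3/4}$ regret, which Liu, Wei and Zimmert \cite{digdec} improved to $T^{2/3}$. These analyses need a policy to have the same mean errors each time it is run, which fails with adversarial contexts. An exception is the linear $Q^*/V^*$ model, where the embedding is known and $\sqrt T$ regret was proved by an information ratio argument \cite{hybrid}. For an unknown embedding and adaptive contexts, we know of no earlier sublinear bound that is polynomial in $d$, $H$ and $\ln N$ under realizability alone.

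Several of our tools are borrowed. The forecasts are produced by the defensive forecasting method of Vovk, Takemura and Shafer \cite{defensive}. The form of the posterior, and the step from a decoupling inequality to a regret bound, follow \cite{zhang,dann,gec}. The proof of Lemma~\ref{lem:product} applies Maurey's sampling argument at many scales, as in work on restricted isometries \cite{rv,hr}. The lower bound uses nearly orthogonal vectors and geometric termination, as in \cite{was,wwk}. The new ingredients are the decoupling inequality for forecasts (Theorem~\ref{thm:decouple}), and the use of a fresh hidden embedding in each context to disguise Bellman residuals as transition noise.

\section{Thompson Sampling with Stochastic Transitions}

\subsection{Impossibility for Context Dependent Embeddings}

We first show that the guarantee of \cite{zhang} cannot be extended to stochastic transitions under the same assumptions, by any algorithm.

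\begin{theorem}\label{thm:lower}
For every $n\ge4$ there is a class $\cF$ of size $N=2^n$, with two actions, horizon $H=n(n+1)$ and i.i.d.\ contexts, for which the following holds. For every algorithm and every $T\le 2^n/12$, there is an MDP that satisfies $Q\in\cF$ and \eqref{eq:embed} with $K=512n+1$, and in which
\[
\rE\sum_{t=1}^T\reg_t\ge T/4 .
\]
\end{theorem}

\begin{proof}
Let $q=512n$. Call $\sigma_1,\ldots,\sigma_N\in\{\pm q^{-1/2}\}^q$ a {\em code} if $|\sigma_i^\top\sigma_j|\le1/8$ for all $i\ne j$. By Hoeffding's inequality, independent uniform vectors form a code with probability at least $1-N^2e^{-q/128}\ge1-N^{-3}$. Fix one code $\tau$. Let $\zeta$ denote the average of $q$ independent signs, conditioned on $|\zeta|\le1/8$. It has mean zero.

{\em The class.} The context $x$ is uniform on a set of size $N^3$. An episode has $n$ stages. A state is either terminal or a tuple $(x,k,v,p)$, where $k$ is the stage, $v\in[0,1]^N$, and $p$ is a binary string of length at most $n$. The initial state has $k=1$, $v=(1,\ldots,1)$ and $p$ empty. While $p$ is shorter than $n$, the action appends a bit to it and gives no reward. A string of length $n$ is a {\em leaf} $i\in[N]$, at which the two actions are equivalent. Terminal states have zero reward and zero value under every hypothesis.

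The value of the hypothesis $f_j$ at leaf $i$ is
\[
\tfrac14+\tfrac12v_i\one[j=i]\quad(k<n),\qquad\qquad
\big(\tfrac14+\tfrac12v_i\big)\frac{1+8\tau_i^\top\tau_j}{9}\quad(k=n).
\]
Above the leaves, the value of an action is the largest leaf value below the resulting node. Hence all residuals vanish above the leaves. In stage $n$, a leaf $i\neq j$ has value in $[0,1/6]$. So the value of $f_j$ at the root of every stage is $\frac14+\frac12v_j$.

{\em The MDP.} Draw $j_*$ uniformly from $[N]$, and draw an independent uniform code $\sigma$ for every pair $(x,k)$. At leaf $i$, if $k=n$ or $i=j_*$, the reward is the value of $f_{j_*}$ and the episode terminates. Otherwise there is no reward, and the episode terminates with probability $1/2$. If it does not terminate, it moves to the root of stage $k+1$ with the vector
\[
v'_j=\tfrac12+2v_i\big(\one[j=i]-\sigma_i^\top\sigma_j\big)\quad(j\ne j_*),\qquad v'_{j_*}=\tfrac12+2v_i\zeta,
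\]
where $\zeta$ is drawn afresh. The residual of $f_j$ at leaf $i$ is therefore
\[
\begin{cases}
\frac12v_i\,\sigma_i^\top\sigma_j\,\one[j\ne j_*] & k<n,\ i\ne j_*,\\
-\frac12v_i\,\one[j\ne j_*] & k<n,\ i=j_*,\\
\frac89(\frac14+\frac12v_i)\,\tau_i^\top(\tau_j-\tau_{j_*}) & k=n .
\end{cases}
\]
It vanishes for $j=j_*$, so $Q=f_{j_*}$. Moreover, \eqref{eq:embed} holds with $w(f_j,x)=\one[j\ne j_*](\sigma_j,1)$ for $k<n$, and with $w(f_j,x)=(\tau_j-\tau_{j_*},0)$ for $k=n$.

{\em The regret.} The optimal value is $3/4$, and it drops to $1/4$ if the leaf of stage $1$ is not $j_*$. It suffices to show that, with probability at least $1/2$, the player never visits a leaf $j_*$.

Consider a reference environment that does not involve $j_*$ and gives no reward. At leaf $i$ of a stage $k<n$, it terminates with probability $1/2$. Otherwise it sets $v_i'=1/2$ and $v_j'=\frac12+2v_i\zeta_j$ for $j\ne i$, with independent copies $\zeta_j$ of $\zeta$. For independent uniform vectors, the products $-\sigma_i^\top\sigma_j$ ($j\ne i$) are independent averages of $q$ signs. So if the context is new and $i\ne j_*$, the real transition, averaged over its unused code, is within total variation $3N^{-3}$ of the reference transition.

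Couple the two interactions step by step. The probability that a context repeats, or that the coupling of such a transition fails, is at most $(T^2+3nT)/N^3\le2/N$. Apart from this, the interactions agree until the reference one visits a leaf $j_*$ or reaches stage $n$. It visits at most $2T$ leaves in expectation, independently of $j_*$, so the first event has probability at most $2T/N$. The second has probability at most $T2^{1-n}=2T/N$. The total is at most $6T/N\le1/2$. Hence the regret averaged over the random MDP is at least $T/4$.
\end{proof}

In this construction the residuals do not depend on the action, so it also satisfies the structural conditions of \cite{az}. Thus completeness cannot be dropped from their theorem either.

\subsection{Calibrated Feel-Good Thompson Sampling}\label{sec:alg}

After an episode, the player can compute the temporal difference error of every $f\in\cF$. We round these errors to random signs $y_t^h(f)\in\{\pm1\}$ such that
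\begin{equation}
\rE\big[y_t^h(f)\mid\text{trajectory}\big]=\tfrac12\big(f(x_t^h,a_t^h)-r_t^h-f(x_t^{h+1})\big). \label{eq:round}
\end{equation}
Before the episode is played, a forecaster announces a distribution for the whole vector $y_t^h$. The loss of $f$ will be the square of its forecast mean. There is one forecaster for each $h$, and we omit $h$ while describing it.

In round $t$, the forecaster sees the hypothesis $f_t$ that is about to be played, and outputs a distribution $\hat P_t$ on $\{\pm1\}^\cF$ with mean $\hat m_t\in[-1,1]^\cF$. It is designed to pass a family of tests. These tests use the past errors of the current hypothesis,
\[
\psi_t=\big(y_1(f_t),\ldots,y_{t-1}(f_t),0,\ldots,0\big)\in[-1,1]^T .
\]

Let $J=\lceil\log_2T\rceil$ and $n_j=\lceil8\cdot4^j\ln T\rceil$. For $j\in[J]$, a {\em sketch of level $j$} on a cube $[-1,1]^M$ is a function
\begin{equation}
g(y)=\mathrm{sign}(\bar y)\max(|\bar y|-2^{-j},0),\qquad \bar y=\frac1{n_j}\sum_{k=1}^{n_j}\epsilon_k\,y(i_k), \label{eq:sketch}
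\end{equation}
with coordinates $i_k\in[M]$ and signs $\epsilon_k$. The only sketch of level $0$ is the zero function. An {\em increment of level $j$} is a sketch of level $j$ minus a sketch of level $j-1$, clipped to $[-6\cdot2^{-j},6\cdot2^{-j}]$. There are at most $(2M)^{2n_j}$ of them.

A {\em weight sequence} is either $c_t\equiv1$ or $c_t=\hat m_t(f_t)$. The second choice is needed only in Section~\ref{sec:average}. A {\em test} $z$ is a sequence of functions $z_t:\{\pm1\}^\cF\to\rR$ of one of three types:
\begin{enumerate}
\item[(a)] $z_t(y)=\pm\frac14\hat m_t(g_t)\,y(g_t)$, where $g_t\equiv f$ for some $f\in\cF$, or $g_t=f_t$ for all $t$;
\item[(b)] $z_t(y)=\pm2^k\,\one[t\in I]\,B(y)^2$;
\item[(c)] $z_t(y)=\pm2^k\,\one[t\in I]\,c_tA(\psi_t)B(y)$.
\end{enumerate}
Here $k\in\mathbb Z$, $I\subset[T]$ is an interval, $c$ is a weight sequence, $A$ is an increment of some level $i$ on $[-1,1]^T$, and $B$ is an increment of some level $j$ on $[-1,1]^\cF$. Define a prior $\omega$ on tests by drawing $k$ with probability $2^{-|k|}/3$ and making each other choice uniformly, levels before increments. Then $b(z)=\ln(T/\omega(z))$ satisfies, for the three types respectively,
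\begin{equation}
b(z)\lesssim\ell,\qquad b(z)\lesssim|k|+4^j\ell,\qquad b(z)\lesssim|k|+(4^i+4^j)\ell . \label{eq:bits}
\end{equation}
We write $Pg$ for $\rE_{y\sim P}\,g(y)$.

\begin{definition}[Calibration]
Distributions $P_1,\ldots,P_T$ on $\{\pm1\}^\cF$ are calibrated if every test $z$ satisfies
\begin{equation}
\sum_{t=1}^T\big[z_t(y_t)-P_tz_t\big]\le\frac12\sum_{t=1}^T\big[z_t(y_t)^2+P_tz_t^2\big]+b(z). \label{eq:calib}
\end{equation}
\end{definition}

Let $(\cG_t)$ be a filtration such that $f_1,\ldots,f_t$ and $y_1,\ldots,y_{t-1}$ are $\cG_t$-measurable. Let $P_t^*$ be the law of $y_t$ given $\cG_t$, and let $m_t$ be its mean.

\begin{lemma}\label{lem:forecast}
There is a deterministic forecaster whose outputs $(\hat P_t)$ are calibrated for every sequence $(f_t,y_t)$. When it is used, the true laws $(P_t^*)$ are also calibrated with probability at least $1-1/T$.
\end{lemma}

\begin{proof}
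For a function $z$, let $G(z,P,y)=\exp\big(z(y)-\frac12z(y)^2-Pz-\frac12Pz^2\big)$, which lies in $(0,e]$. Since $e^{s-s^2/2}\le1+s+s^2/2$ for all real $s$, we have $\rE_{y\sim P}\,G(z,P,y)\le1$.

Let $C_t(z)=\prod_{s\le t}G(z_s,\hat P_s,y_s)$ and $C_t=\sum_z\omega(z)C_t(z)$. For a candidate forecast $P$ in round $t$, put
\[
F_t(P,y)=\sum_z\omega(z)\,C_{t-1}(z)\,G(z_t,P,y),
\]
where $z_t$ is evaluated with $\hat m_t$ equal to the mean of $P$. The series converges uniformly, so $F_t$ is continuous in $P$. Also $\rE_{y\sim P}F_t(P,y)\le C_{t-1}$. Ky Fan's inequality \cite{fan} states that $\min_P\max_{P'}\varphi(P,P')\le\max_P\varphi(P,P)$ on a compact convex set, if $\varphi$ is continuous and is concave in $P'$. We apply it to $\varphi(P,P')=\rE_{y\sim P'}F_t(P,y)$. It shows that the choice
\begin{equation}
\hat P_t\in\arg\min_P\max_yF_t(P,y) \label{eq:forecast}
\end{equation}
guarantees $C_t\le C_{t-1}$. Hence $\omega(z)C_T(z)\le1$ for every $z$, which implies \eqref{eq:calib}.

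Each $z_t$ is $\cG_t$-measurable. So the same mixture, with $G(z_s,P_s^*,y_s)$ in place of $G(z_s,\hat P_s,y_s)$, is a nonnegative supermartingale. By Markov's inequality its final value is at most $T$ with probability at least $1-1/T$, and this again implies \eqref{eq:calib}.
\end{proof}

The posterior combines the squared forecasts with a Feel-Good term at the current context:
\begin{equation}
p_t(f)\propto\exp\big(\lambda f(x_t^1)-L_t(f)\big),\qquad L_t(f)=\sum_{s<t}\sum_{h=1}^H\hat m_s^h(f)^2 . \label{eq:posterior}
\end{equation}

\begin{algorithm}[H]
\caption{Calibrated Feel-Good Thompson Sampling}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\ldots,T$}
\STATE Receive $x_t^1$, and sample $f_t$ from \eqref{eq:posterior}
\STATE For each $h$, compute $\hat P_t^h$ by \eqref{eq:forecast}, and its mean $\hat m_t^h$
\STATE Run $\pi_{f_t}$ for one episode
\STATE For each $h$, form $y_t^h$ by \eqref{eq:round} and pass it to forecaster $h$
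\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We allow a small approximation error, so that an infinite class can be replaced by a finite cover.

\begin{assumption}[Realizability]\label{as:real}
Some $f_*\in\cF$ satisfies $\|f_*-Q\|_\infty\le T^{-1/2}$.
\end{assumption}

\begin{assumption}[Bellman rank]\label{as:rank}
For each $h$ there are unknown maps $w^h,\phi^h$ into $\rR^d$, with $d\geq1$, such that for all contexts $x^1$ and all $f,g\in\cF$,
\[
\rE\big[\cE(f,x^h,a^h)\mid x^1,\pi_g\big]=w^h(f)^\top\phi^h(x^1,g).
\]
\end{assumption}

Assumption~\ref{as:rank} holds with $d=K$ if \eqref{eq:embed} holds with $w^h$ free of $x^1$. More generally, it holds if $w^h(f,x^1)=B^h(x^1)w^h(f)$ for arbitrary unknown $K\times d$ matrices $B^h(x^1)$. No norm bounds are needed.

The next three results concern a single forecaster, and do not involve the MDP. The first says that large forecasts must be backed by a nonzero true mean.

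\begin{lemma}\label{lem:small}
Suppose that $(P_t^*)$ is calibrated. If $g_t\equiv f$ for some $f\in\cF$, or $g_t=f_t$ for all $t$, then
\[
\sum_{t=1}^T\hat m_t(g_t)^2\le2\sum_{t=1}^T\hat m_t(g_t)\,m_t(g_t)+\tilde O(\ell).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:calib} to the test of type (a), with the negative sign for $(\hat P_t)$ and the positive sign for $(P_t^*)$. When we add the two inequalities, the terms in $y_t$ cancel. This leaves
$\frac14\sum_t\hat m_t(g_t)(\hat m_t(g_t)-m_t(g_t))\le\frac18\sum_t\hat m_t(g_t)^2+\tilde O(\ell)$.
\end{proof}

The second extends calibration to all products of a linear function of $\psi_t$ and a linear function of $y_t$. It is deterministic, so the two functions can be chosen in hindsight. The proof is in Appendix~\ref{apx:product}.

\begin{lemma}\label{lem:product}
Let $(P_t)$ be calibrated, with means $\bar m_t$. For both weight sequences, all intervals $I$, and all $\alpha\in\rR^T$ and $u\in\rR^\cF$,
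\begin{align*}
\Big|\sum_{t\in I}c_t\ip{\alpha}{\psi_t}\ip{u}{y_t-\bar m_t}\Big|
\lesssim{}&\|u\|_1\Big(\ell\sum_{t\in I}\ip{\alpha}{\psi_t}^2\Big)^{1/2}
+\|\alpha\|_1\Big(\ell\sum_{t\in I}\ip{u}{y_t}^2\Big)^{1/2}\\
&+\ell\,\|\alpha\|_1\|u\|_1 .
\end{align*}
\end{lemma}

The third is the central step. It bounds the true errors of the played hypotheses by their earlier forecast losses.

\begin{theorem}[Decoupling]\label{thm:decouple}
Suppose that $m_1,\ldots,m_T$ lie almost surely in a fixed subspace of $\rR^\cF$ of dimension at most $d$. Then with probability at least $1-2/T$, for both weight sequences,
\[
\Big|\sum_{t=1}^Tc_t\,m_t(f_t)\Big|\lesssim\sqrt{dS}+d^{3/2}\sqrt{T\ell},
\qquad\text{where}\quad S=\sum_{t=1}^T\sum_{s<t}\hat m_s(f_t)^2 .
\]
\end{theorem}

With $m_s$ in place of $\hat m_s$, this would be the usual elliptical potential argument. But $\hat m_s$ need not be close to $m_s$, since the adversary can give $m_s$ an unpredictable sign. Nor does $\hat m_s$ have to lie in a low dimensional space.

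The proof is in Appendix~\ref{apx:decouple}. To see the idea, take $d=1$, so that $m_t(f_t)=w(f_t)\phi_t$. We approximate $w(f_t)$ by a combination $\ip{\alpha}{\psi_t}$ of the {\em past} errors of $f_t$. We write $\phi_t$ as the mean of a combination $\ip{u}{y_t}$ of the current errors of hypotheses played in the {\em future}. Lemma~\ref{lem:product} then replaces the true mean by the forecast, whose size is controlled by $S$. For a single pair $(\alpha,u)$, the error in that lemma can be much larger than $\sqrt T$. We therefore split $\alpha$ along a path of ridge regressions, and pair each piece with the dual solution at the same regularization. Duality makes the costs of the two factors reciprocal, so each piece contributes only $\tilde O(\sqrt{T\ell})$.

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:real} and~\ref{as:rank}, Algorithm~\ref{alg} with $\lambda=\sqrt{T\ell}$ satisfies, against every adaptive adversary,
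\[
\rE\sum_{t=1}^T\reg_t\lesssim H\,d^{3/2}\sqrt{T\ln(2N)} .
\]
\end{theorem}

\begin{proof}
Let $\cG_t$ be generated by the earlier episodes, $x_t^1$ and $f_t$. By Assumption~\ref{as:rank},
$m_t^h(f)=\frac12w^h(f)^\top\phi^h(x_t^1,f_t)$. Since the actions are greedy for $f_t$, its temporal difference errors sum to $f_t(x_t^1)-\sum_hr_t^h$. Hence
\begin{equation}
\rE\,\reg_t=\rE\big[V(x_t^1)-f_t(x_t^1)\big]+2\sum_{h=1}^H\rE\,m_t^h(f_t). \label{eq:decomp}
\end{equation}

We first bound the loss of $f_*$. By Assumption~\ref{as:real}, $|m_t^h(f_*)|\le T^{-1/2}$. Lemma~\ref{lem:small} and the inequality $2ab\le a^2/2+2b^2$ give $\sum_t\hat m_t^h(f_*)^2\lesssim\ell$ with probability at least $1-1/T$. This sum never exceeds $T$, so $\rE\,L_{T+1}(f_*)\lesssim H\ell$.

The entropy of $p_t$ is at most $\ln N$. Therefore
\[
\rE_{f\sim p_t}\big[\lambda f(x_t^1)-L_t(f)\big]\ge\lambda f_*(x_t^1)-L_t(f_*)-\ln N .
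\]
Let $\bar S=\rE\sum_tL_t(f_t)$. Summing over $t$ gives
\begin{equation}
\rE\sum_{t=1}^T\big[V(x_t^1)-f_t(x_t^1)\big]\le\sqrt T+\frac{\tilde O(TH\ell)-\bar S}{\lambda}. \label{eq:gibbs}
\end{equation}

Next apply Theorem~\ref{thm:decouple} to each $h$, with $c_t\equiv1$. Its failure event adds at most $2$ to each expectation. By the Cauchy--Schwarz and Jensen inequalities, there is $\kappa\lesssim1$ such that
\[
\sum_{h=1}^H\rE\sum_{t=1}^Tm_t^h(f_t)\le\kappa\sqrt{dH\bar S}+\kappa Hd^{3/2}\sqrt{T\ell}.
\]
Insert these two bounds into \eqref{eq:decomp}, and use $2\kappa\sqrt{dH\bar S}-\bar S/\lambda\le\kappa^2\lambda dH$.
\end{proof}

The rate $\sqrt T$ is optimal up to logarithms, since two-armed bandits are a special case.

\section{Examples}

\subsection{Linear Values with Unknown Low Rank Dynamics}\label{sec:linear}

Suppose that at each step $Q$ is linear in $d_1$ known features. By itself, this does not permit polynomial regret \cite{was,wwk}. Suppose also that the next state has law $\sum_{j\le d_2}\varphi_j(x^h,a^h)\nu_j^h$, for unknown functions $\varphi_j$ and unknown finite signed measures $\nu_j^h$. No class of candidates for $\varphi$ or $\nu$ is given, and the action set can be infinite. The linear class is in general not complete, because Bellman backups involve $\varphi$. However,
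\[
\cE(f,x^h,a^h)=(f-Q)(x^h,a^h)-\sum_{j\le d_2}\varphi_j(x^h,a^h)\int\big(f(x)-V(x)\big)\,d\nu_j^h(x),
\]
so Assumption~\ref{as:rank} holds with $d=d_1+d_2$. The linear functions with values in $[0,1]$ have a $T^{-1/2}$-cover in the supremum norm with $\ln N\lesssim Hd_1$. Theorem~\ref{thm:main} gives regret
\[
\tilde O\big(H^{3/2}(d_1+d_2)^{3/2}\sqrt{d_1T}\big)
\]
for adversarial initial states.

\subsection{Zero-Sum Markov Games}

Suppose that an opponent selects an action $b^h$ simultaneously with $a^h$, and that $b^h$ is then revealed. Both action sets are finite. The opponent may use the entire history, including $f_t$. A hypothesis is now a function $f(x,a,b)\in[0,1]$. Its value is $f(x)=\max_\pi\min_b\rE_{a\sim\pi}f(x,a,b)$, and $\pi_f$ plays a maximizing mixed action. Assume that the Nash value function $Q$ belongs to $\cF$, and that $\cE(f,x^h,a^h,b^h)=w^h(f)^\top\phi^h(x^h,a^h,b^h)$ in $\rR^d$.

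Whatever the opponent does, the means $m_t^h$ lie in a fixed subspace of dimension at most $d$. Moreover, $\rE f_t(x_t^h,a_t^h,b_t^h)\ge\rE f_t(x_t^h)$, so \eqref{eq:decomp} holds with $\le$ in place of equality. The rest of the proof is unchanged. The regret of Algorithm~\ref{alg} relative to the Nash value is thus $\tilde O(Hd^{3/2}\sqrt{T\ell})$.

\subsection{Average Reward without Resets}\label{sec:average}

Consider one trajectory $x_1,a_1,r_1,x_2,\ldots$ of length $T$. Each hypothesis consists of a gain $\gamma_f\in[0,1]$ and a function $f(x,a)\in[0,D]$, where $D\ge1$. Its error is
\[
\delta_t(f)=\gamma_f+f(x_t,a_t)-r_t-f(x_{t+1}).
\]
Assume that $\rE[\delta_t(f)\mid x_t,a_t]=w(f)^\top\phi(x_t,a_t)$ in $\rR^d$, and that this mean vanishes for some $f_*\in\cF$. Then $\gamma_*=\gamma_{f_*}$ is the optimal average reward.

We use one forecaster, with $y_t$ obtained by rounding $\delta_t/(2D)$, and we put $L_t(f)=\sum_{s<t}\hat m_s(f)^2$. Divide time into blocks of length $n=\lceil\sqrt T\rceil$. At the first time $t$ of each block, draw a hypothesis with probability proportional to $\exp(\lambda\gamma_f-L_t(f))$, where $\lambda=\sqrt{T\ell}/D$. Follow its greedy policy throughout the block. We claim that
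\begin{equation}
\rE\sum_{t=1}^T(\gamma_*-r_t)\lesssim DR,\qquad\text{where}\quad R=d^{3/2}\sqrt{T\ell}. \label{eq:average}
\end{equation}

The values $f_t(x_t)$ telescope within each block. So the left side of \eqref{eq:average} is at most
\begin{equation}
\rE\sum_t(\gamma_*-\gamma_{f_t})+2D\,\rE\sum_tm_t(f_t)+Dn . \label{eq:avgdecomp}
\end{equation}
Let $t'$ be the start of the block of $t$. Put $S_0=\sum_tL_{t'}(f_t)$ and $Z=\sum_t\hat m_t(f_t)^2$, so that $S\le S_0+nZ$. As in \eqref{eq:gibbs}, the first term of \eqref{eq:avgdecomp} is at most $(\tilde O(T\ell)-\rE S_0)/\lambda$.

Outside an event of probability $3/T$, Lemma~\ref{lem:small} and Theorem~\ref{thm:decouple} with $c_t=\hat m_t(f_t)$ give $Z\lesssim\sqrt{dS}+R$. Since $dn\lesssim R$, we get $dS\lesssim dS_0+R(\sqrt{dS}+R)$, and hence $\sqrt{dS}\lesssim\sqrt{dS_0}+R$. Theorem~\ref{thm:decouple} with $c_t\equiv1$ now bounds the second term of \eqref{eq:avgdecomp} by $\tilde O(D\sqrt{d\,\rE S_0}+DR)$. Maximizing the total over the value of $\rE S_0$ gives $\tilde O(T\ell/\lambda+\lambda dD^2+DR)$, which proves \eqref{eq:average}.

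\section{Conclusion}

With stochastic transitions and realizability alone, linearly embeddable contextual MDPs are exponentially hard when the embedding varies freely with the context. They admit $\sqrt T$ regret when the embedding is shared, even if it is unknown and the contexts are adaptive. In the second case, calibrated forecasts can take the place of both Bellman completeness and repeated experiments.

Our results are statistical, and the forecaster \eqref{eq:forecast} is not computationally efficient. Our bound exceeds the one known under completeness by a factor $d$, up to logarithms, and we do not know whether this factor is necessary. Finally, Assumption~\ref{as:rank} is the on-policy form of Bellman rank. It would be interesting to obtain $\sqrt T$ regret with adaptive contexts for the off-policy form in \cite{olive}.

\appendix

\section{Proof of Lemma~\ref{lem:product}}\label{apx:product}

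By homogeneity we may assume $\|\alpha\|_1=\|u\|_1=1$. Put
\[
X=\sum_{t\in I}\ip{\alpha}{\psi_t}^2,\qquad Y=\sum_{t\in I}\ip{u}{y_t}^2,\qquad\Theta=\sqrt{\ell(X+Y+\ell)}.
\]
We have to show that the left side of the lemma is $\tilde O(\Theta)$.

\paragraph{Decomposition into increments.}
For each $j\in[J]$, form a random sketch $g_j$ by drawing the coordinates $i_k$ independently from the distribution $|u|$ and setting $\epsilon_k=\mathrm{sign}\,u(i_k)$. Let $g_0=0$, and let $B_j$ be the increment formed from $g_j$ and $g_{j-1}$.

Call a point $y$ {\em good} if, at every level $j\in[J]$, the average $\bar y$ in \eqref{eq:sketch} is within $2^{-j}$ of $\ip uy$. By Hoeffding's inequality, a fixed point is bad with probability at most $2JT^{-4}$. Since $2T\cdot2JT^{-4}<1$, we can fix sketches for which
\[
\sum_{t=1}^T\big(\one[y_t\text{ is bad}]+P_t(\text{bad})\big)<1 .
\]
In particular every $y_t$ is good. At a good point, $|g_j(y)|\le|\ip uy|$ and $|g_j(y)-\ip uy|\le2^{1-j}$ for $0\le j\le J$. So the clipping is inactive there, $\sum_jB_j(y)=g_J(y)$, and
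\[
|B_j(y)|\le2|\ip uy|,\qquad\Big|\sum_jB_j(y)-\ip uy\Big|\le2/T .
\]
At every point, good or bad, we have $|B_j|\le6\cdot2^{-j}$ and $|\sum_jB_j|\le6$.

The same construction for $\alpha$ gives increments $A_i$ for which every $\psi_t$ is good. Now replace $\ip\alpha{\psi_t}\ip uy$ by $\sum_{i,j}A_i(\psi_t)B_j(y)$. The error is at most $4/T$ at good points $y$, and at most $7$ at bad ones. So the left side of the lemma changes by at most $15$. As there are only $J^2$ pairs $(i,j)$, it remains to show that
\[
\Delta_{ij}=\Big|\sum_{t\in I}c_tA_i(\psi_t)\big(B_j(y_t)-P_tB_j\big)\Big|\lesssim\Theta .
\]

\paragraph{Second moments.}
Consider the test $z_t=-2^{2j-6}\one[t\in I]B_j^2$ of type (b). It takes values in $[-1,0]$, so $z_t^2\le|z_t|$. Then \eqref{eq:calib} gives $\sum_tP_t|z_t|\le3\sum_t|z_t(y_t)|+2b(z)$. By \eqref{eq:bits},
\[
\sum_{t\in I}\big(B_j(y_t)^2+P_tB_j^2\big)\lesssim Y+\ell .
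\]
We also have $\sum_{t\in I}A_i(\psi_t)^2\le4X$. Let $n=\max(i,j)$. Bounding the increment of higher level by $6\cdot2^{-n}$, we obtain
\[
V_{ij}=\sum_{t\in I}A_i(\psi_t)^2\big(B_j(y_t)^2+P_tB_j^2\big)\lesssim4^{-n}(X+Y+\ell).
\]

\paragraph{Conclusion.}
Apply \eqref{eq:calib} to the two tests $\pm2^k\one[t\in I]c_tA_i(\psi_t)B_j$ of type (c). Choose $2^k$ within a factor $2$ of $4^n\ell/\Theta$, so that $|k|=O(\ln T)$. Since $|c_t|\le1$,
\[
\Delta_{ij}\lesssim2^kV_{ij}+2^{-k}4^n\ell\lesssim\Theta .
\]
This proves the lemma.

\section{Proof of Theorem~\ref{thm:decouple}}\label{apx:decouple}

We write $\|\theta\|_M^2=\theta^\top M\theta$. We may assume that the subspace $U$ containing the means has dimension exactly $d\ge1$. Apply John's theorem to the symmetric convex body $U\cap[-1,1]^\cF$. It gives coordinates in which
\[
m_t(f)=w(f)^\top\phi_t,\qquad\|\phi_t\|_2\le1,\qquad\|w(f)\|_2\le\sqrt d,
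\]
and $\phi_t$ is $\cG_t$-measurable.

Let $\xi_t=y_t-m_t$ and $\Sigma_t=I_d+\sum_{r<t}\phi_r\phi_r^\top$. Each $\xi_t(f)$ is conditionally $1$-sub-Gaussian. By the self-normalized inequality \cite[Theorem 1]{aps} and a union bound over $\cF$, with probability at least $1-1/T$,
\begin{equation}
\Big\|\sum_{r<t}\xi_r(f)\phi_r\Big\|^2_{\Sigma_t^{-1}}\le d\ln(1+T)+2\ln(NT)\qquad\text{for all }t\le T,\ f\in\cF . \label{eq:selfnorm}
\end{equation}
We work on the event that \eqref{eq:selfnorm} holds and $(P_t^*)$ is calibrated. It has probability at least $1-2/T$, and the rest of the proof is deterministic.

\paragraph{Regressing future hypotheses on past errors.}
For $\mu>0$ and $t\in[T]$, define a symmetric matrix $M_t$ by
\begin{equation}
\|\theta\|_{M_t}^2=\|\theta\|_2^2+\min_{\alpha\in\rR^{t-1}}\Big\{\mu\|\alpha\|_2^2+\sum_{s=t}^T\big(w(f_s)^\top\theta-\ip\alpha{\psi_s}\big)^2\Big\}. \label{eq:ridge}
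\end{equation}
Here $\alpha$ is padded with zeros, so that $\ip\alpha{\psi_s}=\sum_{r<t}\alpha_ry_r(f_s)$ for $s\ge t$. Let $\alpha_t(\theta)$ be the minimizer. Let
\[
\rho_{t,s}(\theta)=w(f_s)^\top\theta-\ip{\alpha_t(\theta)}{\psi_s}\quad(s\ge t),\qquad
u_t(\theta)=\sum_{s\ge t}\rho_{t,s}(\theta)\,e_{f_s}\in\rR^\cF ,
\]
where $e_f$ is a coordinate vector. These maps are linear in $\theta$. The optimality condition in $\alpha$, and differentiation of \eqref{eq:ridge} in $\theta$, give
\begin{equation}
\ip{u_t(\theta)}{y_r}=\mu\,\alpha_t(\theta)_r\quad(r<t),\qquad
M_t\theta=\theta+\sum_{s\ge t}\rho_{t,s}(\theta)\,w(f_s). \label{eq:normal}
\end{equation}

As $t$ grows, the regression loses data points and gains regressors. Both changes decrease $M_t$, and the next lemma measures their effects.

\begin{lemma}\label{lem:ridge}
Let $a\le b$, $\theta\in\rR^d$ and $v=M_b\theta$. Then
\[
\sum_{a\le t<b}\rho_{a,t}(\theta)^2\le\theta^\top(M_a-M_b)\theta,\qquad
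\sum_{a\le t<b}\ip{u_b(\theta)}{y_t}^2\le\mu\,v^\top(M_b^{-1}-M_a^{-1})v .
\]
\end{lemma}

\begin{proof}
For the first inequality, use $\alpha_a(\theta)$ as a candidate in \eqref{eq:ridge} at time $b$.

For the second, let $\alpha=\alpha_b(\theta)$ and take any $\theta'\in\rR^d$. For $s\ge b$ we have $w(f_s)^\top\theta'=\rho_{a,s}(\theta')+\ip{\alpha_a(\theta')}{\psi_s}$. By \eqref{eq:normal} and the Cauchy--Schwarz inequality,
\begin{align*}
v^\top\theta'&=\theta^\top\theta'+\sum_{s\ge b}\rho_{b,s}(\theta)\rho_{a,s}(\theta')+\mu\sum_{r<a}\alpha_r\,\alpha_a(\theta')_r\\
&\le\Big(\|\theta\|_{M_b}^2-\mu\sum_{a\le t<b}\alpha_t^2\Big)^{1/2}\|\theta'\|_{M_a}.
\end{align*}
Maximizing over $\|\theta'\|_{M_a}\le1$ gives $v^\top M_a^{-1}v\le v^\top M_b^{-1}v-\mu\sum_{a\le t<b}\alpha_t^2$. Finally, $\ip{u_b(\theta)}{y_t}=\mu\alpha_t$ for $t<b$.
\end{proof}

\paragraph{Scales and epochs.}
We use the values $\mu_k=4^kdT\ell$ for $k=0,\ldots,2J$, and indicate the scale by a superscript. The matrix $M_t^k\succeq I_d$ is nondecreasing in $k$, and it is nonincreasing in $t$ by Lemma~\ref{lem:ridge}. Taking $\alpha=0$ in \eqref{eq:ridge} shows that $\tr\,M_t^k\le d(1+T)$. Hence the potential
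\[
\Phi_t=\sum_{k=0}^{2J}\ln\det M_t^k
\]
is nonincreasing and lies in $[0,(2J+1)d\ln(1+T)]$. Group the times according to the value of $\lfloor\Phi_t\rfloor$. This partitions $[T]$ into $\tilde O(d)$ intervals $[a,b]$, called epochs, each with $\Phi_a-\Phi_b\le1$.

In an epoch, the eigenvalues of $(M_b^k)^{-1}M_a^k$ are at least $1$, and their logarithms sum to at most $1$. Therefore, for every $k$,
\begin{equation}
\tr\big((M_b^k)^{-1}(M_a^k-M_b^k)\big)\le2,\qquad\tr\big(I_d-M_b^k(M_a^k)^{-1}\big)\le1 . \label{eq:trace}
\end{equation}

We discard the last time $b$ of each epoch, at a total cost of $\tilde O(d)$. For $t\in I=[a,b)$, write
\begin{equation}
m_t(f_t)=\rho^0_{a,t}(\phi_t)+\sum_{k=1}^{2J}\ip{\alpha_a^{k-1}(\phi_t)-\alpha_a^k(\phi_t)}{\psi_t}+\ip{\alpha_a^{2J}(\phi_t)}{\psi_t}. \label{eq:chain}
\end{equation}
The last term is negligible. Indeed, comparison with $\alpha=0$ gives $\mu_{2J}\|\alpha_a^{2J}(\phi_t)\|_2^2\le\sum_sm_t(f_s)^2\le T$. Since $\mu_{2J}\ge T^4$ and $\|\psi_t\|_2\le\sqrt T$, that term is at most $1/T$ in absolute value.

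\paragraph{The middle terms of \eqref{eq:chain}.}
Fix an epoch and a scale $k\ge1$. Let $\theta_1,\ldots,\theta_d$ be orthonormal with respect to $M_b^k$, and put
\[
\beta_j=\alpha_a^{k-1}(\theta_j)-\alpha_a^k(\theta_j),\qquad u_j=u_b^k(\theta_j).
\]
By \eqref{eq:normal}, the coordinate of $\phi_t$ along $\theta_j$ is $\theta_j^\top M_b^k\phi_t=\theta_j^\top\phi_t+\ip{u_j}{m_t}$. So this epoch and scale contribute
\begin{equation}
\sum_{t\in I}\sum_{j=1}^dc_t\ip{\beta_j}{\psi_t}\big(\theta_j^\top\phi_t+\ip{u_j}{m_t}\big) \label{eq:piece}
\end{equation}
to $\sum_tc_tm_t(f_t)$.

For $t\in I$ we have $\ip{\beta_j}{\psi_t}=\rho^k_{a,t}(\theta_j)-\rho^{k-1}_{a,t}(\theta_j)$. Sum the inequalities of Lemma~\ref{lem:ridge} over $j$, using $\sum_j\theta_j\theta_j^\top=(M_b^k)^{-1}\preceq(M_b^{k-1})^{-1}$ and \eqref{eq:trace}. This gives
\begin{equation}
\sum_j\sum_{t\in I}\ip{\beta_j}{\psi_t}^2\le8,\qquad\sum_j\sum_{t\in I}\ip{u_j}{y_t}^2\le\mu_k . \label{eq:energy}
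\end{equation}
Next, $\|\theta_j\|_{M_b^k}=1$ and $\|\theta_j\|^2_{M_a^{k-1}}\le\|\theta_j\|^2_{M_a^k}\le e$. So \eqref{eq:ridge} gives
\begin{equation}
\|u_j\|_1\le\sqrt T,\qquad\|\beta_j\|_1\le\sqrt{eT/\mu_{k-1}}+\sqrt{eT/\mu_k}\le5\sqrt{T/\mu_k}. \label{eq:norms}
\end{equation}

Write $m_t-\hat m_t=(y_t-\hat m_t)-(y_t-m_t)$, and apply Lemma~\ref{lem:product} to both $(\hat P_t)$ and $(P_t^*)$, for each pair $(\beta_j,u_j)$. By \eqref{eq:energy}, \eqref{eq:norms} and the Cauchy--Schwarz inequality over $j$, replacing $m_t$ by $\hat m_t$ in \eqref{eq:piece} changes it by
\[
\tilde O\Big(\sqrt T\sqrt{d\ell}+\sqrt{T/\mu_k}\sqrt{d\ell\mu_k}+\frac{d\ell T}{\sqrt{\mu_k}}\Big)=\tilde O\big(\sqrt{dT\ell}\big).
\]
The last step uses $\mu_k\ge dT\ell$.

It remains to bound \eqref{eq:piece} after this replacement. By \eqref{eq:ridge}, the map $\theta\mapsto(\theta,(\rho^k_{b,s}(\theta))_{s\ge b})$ is a contraction from the norm $\|\cdot\|_{M_b^k}$ to the Euclidean norm. Its adjoint is then also a contraction, which means that
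\[
\sum_j\big(\theta_j^\top\phi_t+\ip{u_j}{\hat m_t}\big)^2\le\|\phi_t\|_2^2+\sum_{s\ge b}\hat m_t(f_s)^2 .
\]
Let $S_I=\sum_{t\in I}\sum_{s>t}\hat m_t(f_s)^2$. Together with \eqref{eq:energy}, this shows that \eqref{eq:piece} is at most
\[
\sqrt{8(|I|+S_I)}+\tilde O\big(\sqrt{dT\ell}\big)
\]
in absolute value. The quantities $S_I$ sum to at most $S$. Summing over the $\tilde O(d)$ epochs and the $2J$ scales, the middle terms contribute
\[
\tilde O\big(\sqrt{d(T+S)}+d^{3/2}\sqrt{T\ell}\big).
\]

\paragraph{The first term of \eqref{eq:chain}.}
In each epoch, let $\theta_1,\ldots,\theta_d$ now be orthonormal with respect to $M_b^0$. For $t\in I$ we have $M_b^0\preceq M_t^0$, and so
\[
|\rho^0_{a,t}(\phi_t)|\le\|\phi_t\|_{M_t^0}\Big(\sum_j\rho^0_{a,t}(\theta_j)^2\Big)^{1/2}.
\]
By Lemma~\ref{lem:ridge} and \eqref{eq:trace}, $\sum_{t\in I}\sum_j\rho^0_{a,t}(\theta_j)^2\le2$. Hence the first terms contribute in total
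\begin{equation}
\tilde O\Big(\Big(d\sum_{t=1}^T\|\phi_t\|_{M_t^0}^2\Big)^{1/2}\Big). \label{eq:first}
\end{equation}

To bound $\|\phi_t\|_{M_t^0}$, use the candidate $\alpha_r=\phi_r^\top\Sigma_t^{-1}\phi_t$ ($r<t$) in \eqref{eq:ridge}. It satisfies $\|\alpha\|_2^2\le\|\phi_t\|^2_{\Sigma_t^{-1}}$. For every $f\in\cF$,
\[
w(f)^\top\phi_t-\sum_{r<t}\alpha_ry_r(f)=\Big(w(f)-\sum_{r<t}\xi_r(f)\phi_r\Big)^\top\Sigma_t^{-1}\phi_t .
\]
By \eqref{eq:selfnorm} and $\|w(f)\|_2^2\le d$, the square of this quantity is $\tilde O(d+\ell)\|\phi_t\|^2_{\Sigma_t^{-1}}$. Therefore
\[
\|\phi_t\|_{M_t^0}^2\lesssim1+dT\ell\,\|\phi_t\|^2_{\Sigma_t^{-1}} .
\]
The elliptical potential bound \cite[Lemma 11]{aps} gives $\sum_t\|\phi_t\|^2_{\Sigma_t^{-1}}\le2d\ln(1+T)$. So \eqref{eq:first} is $\tilde O(d^{3/2}\sqrt{T\ell})$. Adding the contributions of all the terms proves the theorem.

\begin{thebibliography}{99}

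\bibitem{aps} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

\bibitem{az} A.~Agarwal and T.~Zhang. Non-linear reinforcement learning in large action spaces: Structural conditions and sample-efficiency of posterior sampling. COLT, 2022. arXiv:2203.08248.

\bibitem{antos} A.~Antos, C.~Szepesv\'ari and R.~Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. Machine Learning, 2008.

\bibitem{dann} C.~Dann, M.~Mohri, T.~Zhang and J.~Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. NeurIPS, 2021.

\bibitem{ave} K.~Dong, J.~Peng, Y.~Wang and Y.~Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. COLT, 2020.

\bibitem{bilinear} S.~Du, S.~Kakade, J.~Lee, S.~Lovett, G.~Mahajan, W.~Sun and R.~Wang. Bilinear classes: A structural framework for provable generalization in RL. ICML, 2021.

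\bibitem{fan} K.~Fan. A minimax inequality and applications. In Inequalities III, Academic Press, 1972.

\bibitem{odec} D.~Foster, N.~Golowich, J.~Qian, A.~Rakhlin and A.~Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. NeurIPS, 2023. arXiv:2211.14250.

\bibitem{hr} I.~Haviv and O.~Regev. The restricted isometry property of subsampled Fourier matrices. SODA, 2016.

\bibitem{loop} J.~He, H.~Zhong and Z.~Yang. Sample-efficient learning of infinite-horizon average-reward MDPs with general function approximation. ICLR, 2024.

\bibitem{huang} B.~Huang, J.~Lee, Z.~Wang and Z.~Yang. Towards general function approximation in zero-sum Markov games. ICLR, 2022.

\bibitem{olive} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford and R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.

\bibitem{golf} C.~Jin, Q.~Liu and S.~Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.

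\bibitem{jly} C.~Jin, Q.~Liu and T.~Yu. The power of exploiter: Provable multi-agent RL in large state spaces. ICML, 2022.

\bibitem{hybrid} H.~Liu, C.-Y.~Wei and J.~Zimmert. Decision making in hybrid environments: A model aggregation approach. COLT, 2025.

\bibitem{digdec} H.~Liu, C.-Y.~Wei and J.~Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025.

\bibitem{rv} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. Communications on Pure and Applied Mathematics, 2008.

\bibitem{defensive} V.~Vovk, A.~Takemura and G.~Shafer. Defensive forecasting. AISTATS, 2005.

\bibitem{wwk} Y.~Wang, R.~Wang and S.~Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. NeurIPS, 2021.

\bibitem{was} G.~Weisz, P.~Amortila and C.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.

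\bibitem{zhang} T.~Zhang. Feel-Good Thompson Sampling for contextual bandits and reinforcement learning. arXiv:2110.00871, 2021.

\bibitem{gec} H.~Zhong, W.~Xiong, S.~Zheng, L.~Wang, Z.~Wang, Z.~Yang and T.~Zhang. GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962, 2022.

\end{thebibliography}

\end{document}
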